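# The Cost of Functional Knowledge: When Constrained Product Networks Approximate Analytic Functions with Polylogarithmically Many Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of products of softplus and sigmoid functions with positive weights are monotone, and convex in selected inputs, by construction. They are universal for functions whose mixed derivatives have the corresponding signs. Without the sign constraints, a number of units polylogarithmic in $1/\varepsilon$ approximates any analytic function on a cube within $\varepsilon$. We determine exactly which analytic functions of the class keep a polylogarithmic rate under the constraints. The criterion is a Newton nondegeneracy condition at the zeros of the constrained derivatives. Every other analytic function of the class requires a power of $1/\varepsilon$ units, and we find the exponent in the basic degenerate case.

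We then let each factor be an arbitrary function of the required shape. With two inputs, the polylogarithmic rate is restored for all analytic targets. With more inputs, for targets whose constrained derivatives vanish along regular hypersurfaces, it is restored if and only if each hypersurface is locally of the form $\phi_1(x_1)+\dots+\phi_n(x_n)=0$.

**Keywords:** neural networks, monotonicity, convexity, approximation rates, nonnegative rank, web geometry

## 1. Introduction

Prior knowledge that is built into an architecture holds for every value of the parameters. Its price, if there is one, is a larger approximation error at a given size. In this paper we determine that price for the networks of Dugas et al. (2009).

Consider $n$ inputs, of which the first $c$ are convex. Set $m_j=2$ for $j\le c$ and $m_j=1$ for $j>c$. The prior knowledge is

$$\partial^\beta f\ge 0\ \text{ on } D=[0,1]^n\qquad\text{for all multi-indices } 0\le\beta\le m. \tag{1}$$

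Dugas et al. enforce (1) with positive sums of products of softplus and sigmoid functions, and prove that these are universal approximators. Universality leaves open how many units the constraints cost. Their constrained networks had higher training errors than the unconstrained versions on 1988 option data. Chataigner et al. (2020) report a large loss of accuracy for a related hard-constrained design. Such losses could be due to optimization or to a wrong prior. We ask what is lost when the prior is correct, the target is analytic, and the weights are the best possible.

Our results are the following. First, we classify all analytic functions satisfying (1). Each needs either polylogarithmically many units or at least a power of $1/\varepsilon$, and the Taylor series of the constrained derivatives at their zeros decide which (Theorem 3). Second, suppose that $\partial^mf$ vanishes quadratically on a hypersurface transverse to the axes and that there is no other degeneracy. Then the exponent is exactly $(n-1)/(n+c+2)$ (Theorem 4).

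Third, we ask whether better activation functions remove the cost. They always do with two inputs (Theorem 5). With more inputs, and under a regularity assumption on the zeros, they do so exactly when the zero hypersurfaces are additive (Theorem 7). In particular, some polynomials in three variables need a power of $1/\varepsilon$ constrained units whatever the activation functions are. Finally, with freely chosen activations, the constraints are compatible with fourth-order accuracy whenever the constrained derivatives are $\mathcal C^4$ (Theorem 8).

## 2. Theory

Let $h(s)=1/(1+e^{-s})$ and $\zeta(s)=\ln(1+e^s)$. The class $\hat{\mathcal N}$ of Dugas et al. (2009) consists of the functions

$$\hat f(x)=w_0+\sum_{i=1}^H w_i\prod_{j\le c}\zeta(b_{ij}+v_{ij}x_j)\prod_{j>c}h(b_{ij}+v_{ij}x_j),\qquad w_i,v_{ij}>0. \tag{2}$$

A factor $g\in\mathcal C^{m_j}[0,1]$ is *admissible* for input $j$ if its derivatives of orders $0,\dots,m_j$ are nonnegative. The larger class $\hat{\mathcal A}$ consists of all sums $\sum_{i=1}^H\prod_j g_{ij}(x_j)$ with admissible factors. In both classes, $H$ is the number of *units*.

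A *target* is a function that is real analytic near $D$ and satisfies (1). Throughout, $\varepsilon$ is small and $L=\ln(1/\varepsilon)$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $n$ and on the target, but not on $\varepsilon$ or on the network.

**Definition 1** *A target is **fast** for a class if $L^{O(1)}$ units approximate it within $\varepsilon$ uniformly on $D$. It is **slow** if there is $\gamma>0$ such that this takes at least $\varepsilon^{-\gamma}$ units for all small $\varepsilon$.*

It is known that every target is fast when the weights in (2) may have any sign. Polynomials of degree $O(L)$ reach accuracy $\varepsilon$, and $x^p$ is a limit of linear combinations of $p+1$ sigmoids or softplus functions (Mhaskar, 1996).

It is also known that positivity can be very costly as the dimension grows. This has been shown for sum-product networks (Martens and Medabalimi, 2014), monotone threshold networks (Mikulincer and Reichman, 2022) and linear programs (Fawzi, 2021). Here the target and its dimension are fixed, and only the accuracy varies.

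Our criteria are stated in terms of the following functions. For $\beta\le m$, let $J(\beta)=\{j:\beta_j=m_j\}$. The *density* $u_\beta$ is the restriction of $\partial^\beta f$ to the face where $x_j=0$ for all $j\notin J(\beta)$. Let $K_j(s)=\max(s,0)$ for $j\le c$ and $K_j(s)=\mathbf 1_{s\ge0}$ for $j>c$. Taylor's formula in each variable gives

$$f(x)=\sum_{\beta\le m}\ \prod_{j\notin J(\beta)}x_j^{\beta_j}\cdot\mathcal Ku_\beta(x),\qquad \mathcal Ku(x)=\int_{[0,1]^J}u(t)\prod_{j\in J}K_j(x_j-t_j)\,dt, \tag{3}$$

where $J$ indexes the variables of $u$. Conversely, any nonnegative analytic densities define a target through (3).

### 2.1 The Class $\hat{\mathcal N}$

Let $u$ be a density in $d$ variables and let $a\in[0,1]^d$. Among the exponents in the Taylor series of $u$ at $a$, let $V_a$ be the set of those that are minimal for the coordinatewise order. This set is finite by Dickson's lemma. Put

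$$M_a(x)=\sum_{\nu\in V_a}\prod_j|x_j-a_j|^{\nu_j}.$$

The bound $|u|\lesssim M_a$ always holds in a complex neighborhood of $a$.

**Definition 2** *The density $u$ is **nondegenerate** if, for every $a\in[0,1]^d$, we have $u\gtrsim M_a$ at the points of the cube near $a$.*

This says that the leading monomials do not cancel. It is a real form of nondegeneracy with respect to the Newton polyhedron (Kouchnirenko, 1976). Strictly positive densities, the zero density, and densities in at most one variable are nondegenerate.

**Theorem 3** *A target is fast for $\hat{\mathcal N}$ if all its densities are nondegenerate. Otherwise it is slow for $\hat{\mathcal N}$.*

No target has an intermediate rate. In the basic slow case we can find the exponent.

**Theorem 4** *Let $n\ge2$, and let $f$ be a target whose densities other than $u_m=\partial^mf$ are nondegenerate. Suppose that $u_m$ has a zero in the open cube. Suppose also that near each of its zeros in $D$ we have $u_m=F^2$, where $F$ is analytic and all $\partial_jF$ are nonzero. Then the least number $H$ of units of $\hat{\mathcal N}$ that reach uniform accuracy $\varepsilon$ satisfies*

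$$\varepsilon^{-\frac{n-1}{n+c+2}}\,L^{-(n-1)}\ \lesssim\ H\ \lesssim\ \varepsilon^{-\frac{n-1}{n+c+2}}\,L^{O(1)}.$$

Both theorems are proved in Appendix A.

### 2.2 The Class $\hat{\mathcal A}$

In $\hat{\mathcal A}$ only the products are counted. Lower bounds therefore apply even when each factor is computed by a constrained one-input network of unlimited size.

**Theorem 5** *For $n=2$, every target is fast for $\hat{\mathcal A}$.*

**Definition 6** *A density $u$ **vanishes regularly** if $u\equiv0$, or if near each point $a$ of its cube*

$$u=v\,F_1^2\cdots F_r^2\qquad(r\ge0),$$

*where $v>0$ and the $F_l$ are analytic, and for each $l$:*

1. *$F_l(a)=0$ and $\nabla F_l(a)\neq0$;*
2. *each $\partial_jF_l$ is either identically zero or nonzero at $a$;*
3. *the **sheet** $\{F_l=0\}$ meets the open cube arbitrarily near $a$.*

*A sheet is **additive** if near $a$ it is the zero set of a function $\sum_j\phi_j(x_j)$, with analytic $\phi_j$ and nonzero gradient at $a$.*

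**Theorem 7** *Let $f$ be a target whose densities in three or more variables vanish regularly. If all their sheets are additive, then $f$ is fast for $\hat{\mathcal A}$. Otherwise it is slow for $\hat{\mathcal A}$.*

Additive surfaces are the flat case of web geometry (Blaschke and Bol, 1938). They are also the exceptional case in the counting theorem of Elekes and Rónyai (2000) and in the trilinear smoothing inequality of Christ (2020). Theorem 7 shows that the same distinction governs approximation by sums of nonnegative products. Lemma 14 gives a differential test for additivity.

### 2.3 Approximating the Derivatives

The last result needs neither analyticity nor an assumption on the zeros.

**Theorem 8** *Let $f$ be given by (3) with nonnegative $\mathcal C^4$ densities. Then some $\hat f\in\hat{\mathcal A}$ with $O(\varepsilon^{-n/4}L)$ units satisfies $|\partial^\beta f-\partial^\beta\hat f|\le\varepsilon$ on $D$ for all $\beta\le m$.*

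Up to the logarithm, this is the number of coefficients that unconstrained cubic splines on a uniform grid use for a $\mathcal C^4$ density. In the same norm, $\hat{\mathcal N}$ can need $\varepsilon^{-(n-1)/2}L^{-(n-1)}$ units for a polynomial (Lemma 12). Theorems 5, 7 and 8 are proved in Appendix B.

## 3. Examples with Artificial Targets

Table 1 lists five polynomial targets. Each is defined by (3), with all densities other than $u_m$ equal to zero. For each of them, a bounded number of unconstrained units reaches any accuracy.

| $n$ | $u_m$ | $\hat{\mathcal N}$ | $\hat{\mathcal A}$ |
|---|---|---|---|
| 2 | $(x_1-\frac12)^2+(x_2-\frac12)^4$ | fast | fast |
| 2 | $(x_1-x_2)^2+x_1^4$ | slow | fast |
| 2 | $(x_1-x_2)^2$ | slow, exponent $1/(4+c)$ | fast |
| 3 | $(x_3-x_1-x_2-x_1x_2)^2$ | slow, exponent $2/(5+c)$ | fast |
| 3 | $(x_3-x_1-x_2-x_1^2x_2)^2$ | slow, exponent $2/(5+c)$ | slow |

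*Table 1: Behavior of five polynomial targets in the two constrained classes.*

The second row shows that a single zero can make a target slow. On the diagonal, $u_m=x_1^4$ while $M_0=2x_1^2$.

In the fourth row the sheet is $\ln(1+x_3)=\ln(1+x_1)+\ln(1+x_2)$, which is additive. In the fifth it is the graph of $g=x_1+x_2+x_1^2x_2$. At the origin, $g_{12}/(g_1g_2)$ has gradient $(2,0)$ and $g$ has gradient $(1,1)$. By Lemma 14 this sheet is not additive.

## 4. Call Option Prices

For call options, $n=2$ and $c=1$. The inputs are moneyness and time to maturity, rescaled to the unit square. The only density in two variables is $\partial^3f/\partial x_1^2\partial x_2$, one of the cross-derivatives that Dugas et al. constrained in order to obtain universality.

For an analytic price surface satisfying (1), this derivative alone decides between fast and slow. If it is strictly positive, the error of (2) is $O(\exp(-H^\gamma))$ for some $\gamma>0$. If it vanishes quadratically along a curve as in Theorem 4, the best error is $H^{-5}$ up to logarithms. Learned factors restore the fast rate in every case. These statements do not cover surfaces that violate (1), as the Black–Scholes formula can.

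## 5. Conclusions

We have characterized the analytic targets for which constrained softplus–sigmoid networks need only polylogarithmically many units. There are two obstructions, both located where a constraint holds with equality. The first is cancellation among leading monomials, and other activation functions can sometimes overcome it. The second is a non-additive sheet of zeros, and no choice of admissible factors overcomes it. For $\hat{\mathcal A}$ with $n\ge3$, the exact exponents and the classification for arbitrary zero sets remain open.

## Appendix A. Proofs for Class $\hat{\mathcal N}$

### A.1 Outline of the Proofs

Section A.2 turns approximation of a target into approximation of its densities by sums of nonnegative products. Section A.3 shows that a box on which a density is analytic and of roughly constant size costs $L^{O(1)}$ units. A nondegenerate density needs only $L^{O(1)}$ such boxes. A degenerate density has a narrow valley oblique to the axes, and one unit can follow only a short stretch of it (Section A.4). Section A.5 makes both arguments sharp.

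### A.2 Reduction to the Densities

A *nonnegative product* is a function $\prod_jW_j(x_j)$ with bounded factors $W_j\ge0$. Let $r(u,\varepsilon)$ be the least number of nonnegative products whose sum is uniformly within $\varepsilon$ of $u$.

For bounded functions, the property $r(u,\varepsilon)\le L^{O(1)}$ is preserved by finite sums and products, and by separate changes of the variables. It is also local, since the indicator of a box is a nonnegative product. A factor is *unimodal* if its superlevel sets are intervals.

**Lemma 9**

*(a) Suppose the densities of $f$ are continuous and $r(u_\beta,\varepsilon)\le R$ for all $\beta$. Then some $\hat f\in\hat{\mathcal A}$ with at most $3^nR$ units has $|\partial^\beta(f-\hat f)|\lesssim\varepsilon$ for all $\beta\le m$.*

*(b) Suppose $H$ units approximate a target within $\varepsilon$. Then each density in at least one variable is within $O(\varepsilon^{1/(n+c+1)})$ of a sum of $H$ nonnegative products with continuous factors. For $\hat{\mathcal N}$, these factors are unimodal.*

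**Proof** (a) Replace each factor by its piecewise linear interpolant on a fine grid. This replaces each sum by its multilinear interpolant, which is within $2\varepsilon$ of $u_\beta$. Insert the sums into (3). For continuous $v\ge0$, the function $\int_0^1K_j(x-t)v(t)\,dt$ is admissible. Each of its derivatives of order at most $m_j$ is obtained from $v$ by a positive operator of norm at most one. This gives the error bound.

(b) Let $\Delta^\beta$ be the forward difference with step $\delta=\varepsilon^{1/(n+c+1)}$. Restrict $\delta^{-|\beta|}(\Delta^\beta\hat f)((1-2\delta)x)$ to the face of $u_\beta$. The result is a sum of $H$ nonnegative products, and it differs from $u_\beta$ by $O(\delta+\varepsilon\delta^{-|\beta|})=O(\delta)$. For $\hat{\mathcal N}$, each factor is, up to scaling and translation, the convolution of $h'=\zeta''$ with one or two indicators of intervals. It is therefore log-concave, hence unimodal. □

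### A.3 Approximation on One Box

The next proof combines deconvolution with moment matching, as is done for normal mixtures by Ghosal and van der Vaart (2001) and Kruijer et al. (2010).

**Lemma 10** *Let $P(t)$ be $t^p$ or $t^p(1-t)$, with $p\lesssim L$. There is a sum $S(x)=\sum_iw_ih((x-t_i)/\sigma_i)$ of $O(L^3)$ terms, with $w_i>0$, $t_i\in[0,1]$ and $0<\sigma_i\le1$, such that*

$$\Big|S(x)-\int_{-\infty}^xP\,\mathbf 1_{[0,1]}\Big|\lesssim\varepsilon L\qquad\text{for all }x\in\mathbb R.$$

**Proof** For $l\in\mathbb Z$, set $a_l=2^l/(1+2^l)$ and $d_l=2^{-|l|}$. Both $a_{l+1}-a_l$ and the distance from $a_l$ to $\{0,1\}$ are comparable to $d_l$. For a large constant $A$, define

$$h_l(t)=h\big(AL(t-a_l)/d_l\big),\qquad G_l=P\,h_l\,(1-h_{l+1}),\qquad I_l=[a_{l-1},a_{l+2}].$$

For $|\operatorname{Im}z|\le\pi/2$ we have $|h(z)|\le\min(1,e^{\operatorname{Re}z})$. Suppose that $|\operatorname{Im}t|\le d_l/(2AL)$ and that $\operatorname{Re}t$ is at distance $\Delta$ from $[a_l,a_{l+1}]$. Then

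$$|G_l(t)|\le(3+\Delta)^{p+1}e^{-AL\Delta/(2d_l)}.$$

So for $A$ large, on each horizontal line of this strip, the integral of $|G_l|$ over $\operatorname{Re}t\notin I_l$ is at most $\varepsilon$.

Next, $h_l(1-h_{l+1})=h_l-h_{l+1}+(1-h_l)h_{l+1}$, and the last term is at most $\varepsilon$ on $\mathbb R$ for $A$ large. Summing over $|l|\le 2L$ and telescoping gives

$$\Big\|P\mathbf 1_{[0,1]}-\sum_lG_l\Big\|_{L^1(\mathbb R)}\lesssim\varepsilon L.$$

In the part of the strip above $I_l$, we have $|G_l'/G_l|\lesssim AL/d_l$. Take $\sigma_l=d_l/(A'L)$, with a constant $A'$ much larger than $A$. Then $|\arg G_l(t+iy)|\le1$ for $t\in I_l$ and $|y|\le\pi\sigma_l$. Hence the real function

$$g_l(t)=\frac1{2\pi\sigma_l}\int_{-\pi\sigma_l}^{\pi\sigma_l}G_l(t+iy)\,dy$$

is positive on $I_l$, and its $L^1$ norm outside $I_l$ is at most $\varepsilon$.

This averaging multiplies the Fourier transform by $\sinh(\pi\sigma_l\xi)/(\pi\sigma_l\xi)$. The Fourier transform of the logistic density $\sigma_l^{-1}h'(\cdot/\sigma_l)$ is the reciprocal of that multiplier. Therefore

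$$\int_{-\infty}^xG_l=\int_{I_l}h\big((x-t)/\sigma_l\big)g_l(t)\,dt+O(\varepsilon).$$

In particular, $\sum_l\int_{I_l}g_l\lesssim1$.

Cut $I_l$ into $O(L)$ intervals of length at most $\sigma_l$. On each of them, Cauchy's estimate shows that $t\mapsto h((x-t)/\sigma_l)$ is within $\varepsilon$ of a polynomial of degree $O(L)$, uniformly in $x$. Gaussian quadrature for the weight $g_l$ has positive weights and integrates such polynomials exactly with $O(L)$ nodes. Applying it on every interval gives $S$. □

Call a function $v\lesssim1$ *balanced* on a box $Q$ if the following holds once $Q$ is rescaled to the unit cube. The function is positive on the cube, and it extends holomorphically to the complex $1/C$-neighborhood of the cube with $|v|\le C\min_Qv$. Here $C$ must be independent of $\varepsilon$.

**Lemma 11** *Let $v$ be balanced on $Q\subset[0,1]^d$. Then $r(v\mathbf 1_Q,\varepsilon)\le L^{O(1)}$, and $\mathcal K(v\mathbf 1_Q)$ is approximated within $\varepsilon$ by $L^{O(1)}$ units of $\hat{\mathcal N}$.*

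**Proof** Divide $Q$ into a bounded number of equal boxes, and use coordinates $t\in[0,1]^d$ on each. If the boxes are small enough, Cauchy's estimate gives $v=\sum c_\nu t^\nu$ with $\sum_{\nu\ne0}2^{|\nu|}|c_\nu|\le c_0$. Truncate the series at degree $O(L)$.

When $c_\nu<0$, write $c_\nu t^\nu=|c_\nu|(1-t^\nu)-|c_\nu|$ and absorb the last term into $c_0$. The function $1-t^\nu$ telescopes into $|\nu|$ terms of the form $(1-t_j)t^{\nu'}$. Thus $v$ is within $\varepsilon$ of a nonnegative combination, with bounded coefficients, of $L^{O(1)}$ products of the polynomials in Lemma 10. This proves the first claim.

For the second, apply Lemma 10 to each factor and rescale to the side of the box. For a convex input, integrate once more from $-\infty$, which turns $h((x-t)/\sigma)$ into $\sigma\zeta((x-t)/\sigma)$. The range $x<-L$ contributes $O(\varepsilon)$, so the error for $x\le1$ is $O(\varepsilon L^2)$. Expanding the products gives $L^{O(1)}$ units and error $\varepsilon L^{O(1)}$. Finally, replace $\varepsilon$ by $\varepsilon^2$. □

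The remaining factors in (3) need no additional units. Indeed, uniformly on $[0,1]$,

$$1=\lim_{b\to\infty}h(b+x)=\lim_{b\to\infty}\zeta(b+x)/b,\qquad x=\lim_{v\to\infty}\zeta(vx)/v.$$

The constant $w_0$ can be taken arbitrarily small.

### A.4 Proof of Theorem 3

*Nondegenerate densities.* Let $u\not\equiv0$ be nondegenerate. By compactness, divide its cube into finitely many small cubes, each close to a point $a$ near which both bounds in terms of $M_a$ apply. Intersect each small cube with the boxes

$$r_j\le\pm(x_j-a_j)\le2r_j\qquad(1\le j\le d),$$

where the $r_j\ge\varepsilon$ are powers of two. This gives $O(L^d)$ boxes with disjoint interiors, which cover all but a volume $O(\varepsilon)$.

On such a box, $u\gtrsim\sum_{\nu\in V_a}r^\nu$. On the polydisc $|z_j-a_j|\le3r_j$, we have $|u|\lesssim\sum_{\nu\in V_a}r^\nu$. So $u$ is balanced on each box. Lemma 11 and (3) show that a target with nondegenerate densities is fast.

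*A degenerate density has a valley.* Suppose that $u\gtrsim M_a$ fails, and translate $a$ to the origin. For some open orthant $\mathcal O$ pointing into the cube, the semianalytic set

$$\{(x,\delta):x\in\mathcal O,\ \delta>0,\ u(x)<\delta M_0(x)\}$$

has the origin in its closure. The curve selection lemma (Łojasiewicz, 1965) states that a point in the closure of a semianalytic set is the endpoint of an analytic arc lying otherwise in the set. Along this arc, $\delta(t)\to0$ and $x_j(t)=y_jt^{w_j}(1+o(1))$, where $y\in\mathcal O$ and the $w_j$ are positive integers.

Let $b=\min_{\nu\in V_0}w\cdot\nu$, and let $P$ be the sum of the Taylor terms of $u$ with $w\cdot\nu=b$. This is a nonzero polynomial, say of degree $q$. Writing $\lambda^wx=(\lambda^{w_j}x_j)_j$, we have

$$\lambda^{-b}u(\lambda^wx)=P(x)+O(\lambda) \tag{4}$$

on bounded sets. So $P\ge0$ on $\mathcal O$. Also $M_0(x(t))\asymp t^b$ and $u(x(t))=P(y)t^b+o(t^b)$, which forces $P(y)=0$. By homogeneity, $P$ vanishes on the curve $\Gamma(t)=t^wy$, $1\le t\le2$. Every coordinate of $\Gamma$ has a derivative bounded away from zero. Fix a compact box $R\subset\mathcal O$ with this curve in its interior.

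*The valley needs many units.* By Lemma 9(b), it suffices to consider $H$ nonnegative products with unimodal factors whose sum is within $\eta$ of $u$, and to bound $H$ below by a power of $1/\eta$. Set

$$N=\big\lfloor\eta^{-1/((2q+3)(b+1))}\big\rfloor,\qquad\lambda=N^{-(2q+3)},$$

so that $\eta\lambda^{-b}\le\lambda$. By (4), rescaling gives $H$ such products whose sum is within $O(\lambda)$ of $P$ on $R$.

On a cube of side $\rho$ in $R$, the maximum of $P$ is $\gtrsim\rho^q$, since $P$ is a fixed nonzero polynomial of degree $q$. For $1\le l\le N$, we can therefore choose $p_l$ within $c_0/N$ of $\Gamma(1+l/N)$ with $P(p_l)\gtrsim N^{-q}$. If $c_0$ is small, the box spanned by any two of these points contains a point of $\Gamma$.

Suppose that $H<N$. Then one product $W=\prod W_j$ is the largest at two of the points, say $p$ and $p'$, and $W(p),W(p')\gtrsim N^{-q-1}$. Let $z$ be a point of $\Gamma$ in the box that they span. By unimodality,

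$$W(z)\ge\prod_j\min\big(W_j(p_j),W_j(p_j')\big)=\frac{W(p)W(p')}{\prod_j\max\big(W_j(p_j),W_j(p'_j)\big)}\gtrsim N^{-2q-2}.$$

The last step holds because the denominator is a value of $W$ in $R$. But $P(z)=0$, so $W(z)\lesssim N^{-2q-3}$. This is a contradiction for large $N$, and hence $H\ge N$. □

### A.5 Proof of Theorem 4

*Upper bound.* Only $u=u_m$ remains to be treated. Let $s\asymp\varepsilon^{1/(n+c+2)}$ be a power of two. Divide $D$ into finitely many dyadic cubes, on each of which either $u>0$, or $u=F^2$ with all $|\partial_jF|\asymp1$. The first kind is covered by Lemma 11.

Subdivide the second kind dyadically, and stop at a cube $Q$ of side $\ell$ when $\min_Q|F|\ge\ell$ or $\ell=s$. There are $O(\ell^{-(n-1)})$ cubes of side $\ell$, and so $O(s^{-(n-1)})$ in all. If $\min_Q|F|\ge\ell$, then $u$ is balanced on $Q$.

Rescale any other cube $Q$ to the unit cube and put $\tilde F=F/s$. This function is holomorphic and uniformly bounded on a fixed complex neighborhood, and $|\partial_j\tilde F|\asymp1$. Let $\Pi_j$ be the orthogonal projection of $L^2[0,1]$ onto polynomials of degree less than $m_j$, acting in variable $j$. Define

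$$\psi=\exp(-A^2\tilde F^2),\qquad\varphi=\prod_j(1-\Pi_j)\psi.$$

Since $\int\psi\,dt_j\lesssim1/A$ for every $j$, we can fix $A$ so that $|\varphi-\psi|\le1/4$ on the cube. Then $\varphi\ge1/2$ where $|\tilde F|\le1/(2A)$, and $\varphi\ge-1/4$ everywhere. It follows that

$$\tilde F^2+\frac{\varphi}{4A^2}\ge\frac1{8A^2}.$$

So $u+s^2\varphi/(4A^2)$ is balanced on $Q$.

Replacing $u$ by this function changes $f$ by a constant multiple of $s^2\mathcal K(\varphi\mathbf 1_Q)$. If $x_j$ is not interior to the $j$th side of $Q$, then $K_j(x_j-t_j)$ is almost everywhere a polynomial in $t_j$ of degree less than $m_j$ on that side. Such polynomials are orthogonal to $\varphi$. The change therefore vanishes outside the interior of $Q$, and inside it is $O(s^{2+n+c})=O(\varepsilon)$.

The changes from different cubes have disjoint supports. Applying Lemma 11 with accuracy $\varepsilon^2$ on each cube finishes the upper bound.

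*Lower bound.* We use the following lemma.

**Lemma 12** *Let $F$ be smooth, with $F(a)=0$ and all $\partial_jF(a)\ne0$. Suppose that on a fixed cube centered at $a$, the function $F^2$ is within $\eta$ of a sum of $H$ nonnegative products with unimodal factors. Then $H\gtrsim(\sqrt\eta\ln(1/\eta))^{-(n-1)}$ for small $\eta$.*

**Proof** We may assume $H\le\eta^{-n}$. Normalize the factors $W_{ij}$ of each product $W_i$ to have equal suprema, which are then $O(1)$. Let $s^2=(2n+2)\eta$, and consider a point $x$ near $a$ with $F(x)=s$. Changing only $x_j$, by at most $Cs$, gives a zero $x^{(j)}$ of $F$.

The products for which $W_i(x)\le2W_i(x^{(j)})$ for some $j$ contribute at most $2n\eta$ at $x$. All the products together contribute at least $(2n+1)\eta$. So for some $i$,

$$W_i(x)\ge\eta^{n+1}\qquad\text{and}\qquad W_{ij}(x_j)>2W_{ij}(x^{(j)}_j)\ \text{ for all }j.$$

Each $x_j$ is then within $Cs$ of an endpoint of an interval $\{W_{ij}\ge2^l\}$ with $\eta^{n+1}\lesssim2^l\lesssim1$. For given $i$ and $j$, this confines $x_j$ to a set of length $O(s\ln(1/\eta))$. Since $(x_1,\dots,x_{n-1})$ ranges over a fixed cube, we obtain $1\lesssim H\,(s\ln(1/\eta))^{n-1}$. □

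Given a network with error $\varepsilon$, take its centered difference quotient of order $m$ with step $\delta=\varepsilon^{1/(n+c+2)}$, near an interior zero of $u_m$. It is within $O(\delta^2+\varepsilon\delta^{-n-c})=O(\delta^2)$ of $u_m$. Its factors are unimodal, as in Lemma 9(b). Lemma 12 with $\eta\asymp\delta^2$ completes the proof. □

## Appendix B. Proofs for Class $\hat{\mathcal A}$

All three upper bounds reduce to squares of sums of one-variable functions, which we treat first. The lower bound rests on a geometric fact: a product set that avoids a neighborhood of a non-additive sheet fills only a small fraction of a thin layer around it.

### B.1 Squares of Additive Functions

For two variables, the following lemma is essentially the logarithmic bound of Hrubeš (2012) for distance matrices. That bound is related to the approximation of the disc by Ben-Tal and Nemirovski (2001).

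**Lemma 13** *If $T=\sum_{j=1}^d\phi_j(x_j)$ satisfies $|T|\lesssim1$ on a product set, then $r(T^2,\varepsilon)\lesssim L$ on that set.*

**Proof** Let $\delta$ be a power of two. Partition axis $j$ according to the residue of $\lfloor d\phi_j/\delta\rfloor$ modulo $8d$. This gives at most $(8d)^d$ product cells. On each cell, reducing every $\phi_j$ modulo $8\delta$ gives an additive function $T_\delta\equiv T\pmod{8\delta}$ whose oscillation is at most $\delta$. Shift it by a multiple of $8\delta$ so as to minimize $\sup|T_\delta|$.

Call the cell *near* if $\sup|T_\delta|\le2\delta$, and *far* otherwise. On a far cell, $\operatorname{dist}(T,8\delta\mathbb Z)>\delta$. Define $e_\delta=T_\delta^2$ on near cells and $e_\delta=\delta^2$ on far cells, so that $0\le e_\delta\le4\delta^2$. On the intersection of a $2\delta$-cell and a $\delta$-cell, there are four cases.

- If both are near, $T_{2\delta}-T_\delta$ is a multiple of $8\delta$ of size at most $6\delta$. Hence $e_{2\delta}-e_\delta=0$.
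- If both are far, $e_{2\delta}-e_\delta=3\delta^2$.
- If only the $\delta$-cell is near, $e_{2\delta}-e_\delta=(2\delta-T_\delta)(2\delta+T_\delta)$.
- If only the $2\delta$-cell is near, then $|T_{2\delta}|>\delta$. The oscillation of $T_{2\delta}$ is at most $2\delta$, so its sign is constant, and $e_{2\delta}-e_\delta=(|T_{2\delta}|-\delta)(|T_{2\delta}|+\delta)$.

An additive function that is nonnegative on a product set is a sum of nonnegative one-variable functions, as one sees by subtracting their infima. Thus $e_{2\delta}-e_\delta$ is a sum of $O(1)$ nonnegative products. For $\delta\ge\sup|T|$ we have $e_\delta=T^2$. Telescoping down to $4\delta^2\le\varepsilon$ proves the lemma. □

### B.2 Proofs of Theorem 5 and of the Fast Case of Theorem 7

By Lemma 9(a), it suffices to show that $r(u,\varepsilon)\le L^{O(1)}$ for each density. This is trivial in fewer than two variables.

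In two variables, substitute $x_j=\sin^2\theta_j$. This gives a nonnegative analytic function $v$ on $\mathbb R^2$, which we may assume is not identically zero. Near any point, translated to the origin, Weierstrass preparation gives $v=\theta_1^pEW$. Here $E$ is analytic and nonzero, and $W$ is a monic polynomial in $\theta_2$ whose roots tend to zero with $\theta_1$. Since $v\ge0$, the real roots have even multiplicity. Therefore

$$v=|\theta_1|^p\,|E|\,\prod_{l=1}^q\Big((\theta_2-a_l(\theta_1))^2+b_l(\theta_1)^2\Big)$$

with bounded real functions $a_l,b_l$. Lemma 11 applies to $|E|$, and Lemma 13 applies to each square $(\theta_2-a_l(\theta_1))^2$. Compactness now proves Theorem 5.

Next suppose that $u=vF_1^2\cdots F_r^2$ with additive sheets, and let $T_l$ be the additive function that defines the $l$th sheet. The functions $F_l$ and $T_l$ have the same zeros and nonzero gradients, so their ratio is analytic and nonzero. Locally, then, $u=\tilde v\,T_1^2\cdots T_r^2$ with $\tilde v$ positive and analytic. Lemmas 11 and 13 apply again. □

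### B.3 Proof of the Slow Case of Theorem 7

Ignore the variables on which a sheet does not depend. The sheet is then a graph $z=g(x_1,\dots,x_N)$ with all $g_j=\partial_jg$ nonzero. It is additive if $N\le1$. For $i\ne j$, put $\kappa_{ij}=g_{ij}/(g_ig_j)$. The following test is classical (Blaschke and Bol, 1938; Leontief, 1947).

**Lemma 14** *For $N=2$, the sheet is additive if and only if $d\kappa_{12}\wedge dg\equiv0$. For $N\ge3$, it is additive if and only if $\kappa_{il}\equiv\kappa_{jl}$ for all distinct $i,j,l$.*

**Proof** Additivity means that $\chi(g)=\sum\phi_j(x_j)$ with $\chi'\ne0$. Differentiating twice gives $\kappa_{ij}=-\chi''(g)/\chi'(g)$, which implies the identities.

Conversely, for $N\ge3$ the identities make all the $\kappa_{ij}$ equal to one function $\kappa$. For distinct $i,j,l$ we then have

$$g_{ijl}=(\partial_l\kappa)g_ig_j+2\kappa^2g_ig_jg_l.$$

Symmetry in $i,j,l$ gives $d\kappa\wedge dg=0$. So for every $N\ge2$, locally $\kappa=k(g)$ with $k$ analytic. Choose $\chi$ with $\chi''=-k\chi'$ and $\chi'\neq0$. All mixed second derivatives of $\chi(g)$ vanish, so $\chi(g)$ is additive. □

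The next lemma is a smoothing estimate of the standard kind for generalized Radon transforms (Hörmander, 1973; Stein, 1993, Chapter XI). We include the proof because the determinant is allowed to vanish.

**Lemma 15** *Let $\Phi(X,Y)$ be smooth near a point of $\mathbb R^2\times\mathbb R^2$ at which $\Phi=0$ and $\nabla\Phi\ne0$. Set*

$$\mathcal J=\det\begin{pmatrix}\Phi&\nabla_Y\Phi^{\top}\\ \nabla_X\Phi&\nabla_X\nabla_Y\Phi\end{pmatrix}.$$

*Suppose that at this point either $\mathcal J\neq0$, or $\nabla\Phi$ and $\nabla\mathcal J$ are linearly independent. Let $A$ and $B$ be measurable subsets of sufficiently small fixed squares around the two components of the point. Then the image under $\Phi$ of Lebesgue measure on $A\times B$ has a density $\rho$ with*

$$|\rho(t)-\rho(t')|\lesssim|t-t'|^{1/16}.$$

*The bound is uniform in $A$ and $B$, and under small smooth perturbations of $\Phi$.*

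**Proof** The density is bounded because $\nabla\Phi\neq0$. Let $\omega(t)=\int\hat\omega(\theta)e^{i\theta t}d\theta$, where $\hat\omega$ is smooth and supported in $1/2\le|\theta|\le2$. By the Littlewood–Paley characterization of Hölder spaces, it suffices to show that, for all $t$ and all large $\Lambda$,

$$\Big|\Lambda\int_{A\times B}\omega\big(\Lambda(\Phi-t)\big)\Big|\lesssim\tau,\qquad\tau=\Lambda^{-1/16}. \tag{5}$$

Choose $t_0>0$ and the squares so that $|\Phi|\le t_0/2$ on them, and so that the hypothesis on $\mathcal J$ holds uniformly on them for $\Phi-t$, $|t|\le t_0$. For $|t|>t_0$, (5) follows from the decay of $\omega$. Otherwise, replace $\Phi$ by $\Phi-t$.

Cut both squares into squares of side $c_0\tau$, with $c_0$ small. The pairs of squares that meet $\{|\mathcal J|\le2\tau\}$ lie in $\{|\mathcal J|\le3\tau\}$. Under the first hypothesis there are no such pairs. Under the second, $(\Phi,\mathcal J)$ is a submersion, so these pairs contribute $O(\tau)$ to (5).

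For the other pairs, take a smooth $\chi$ supported in $[1,2]$ with integral one, and write

$$\omega(\Lambda\Phi)=\iint\chi(\xi)\,\xi\,\hat\omega(\xi\xi')\,e^{i\Lambda\xi\xi'\Phi}\,d\xi\,d\xi'.$$

Put $U=(\xi,X)$, $V=(\xi',Y)$ and $\Psi=\xi\xi'\Phi$. Then $\det\nabla_U\nabla_V\Psi=(\xi\xi')^2\mathcal J$, so the least singular value of this matrix is $\gtrsim\tau$. Cut the ranges of $\xi$ and $\xi'$ into intervals of length $c_0\tau$ as well. If $c_0$ is small, then on the double of each resulting pair of cubes,

$$\big|\nabla_U\big(\Psi(U,V)-\Psi(U,V')\big)\big|\gtrsim\tau|V-V'|.$$

All derivatives in $U$ of this difference are $O(|V-V'|)$.

Let $\mathcal T$ be the oscillatory integral operator on one pair of cubes, with a smooth cutoff in $U$ at scale $\tau$. Four integrations by parts bound the kernel of $\mathcal T^*\mathcal T$ by $O(\tau^{-8}(1+\Lambda|V-V'|)^{-4})$. Schur's test gives $\|\mathcal T\|_{L^2\to L^2}\lesssim\tau^{-4}\Lambda^{-3/2}$.

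There are $O(\tau^{-6})$ pairs, and an indicator within one cube has $L^2$ norm $O(\tau^{3/2})$. The total contribution to (5) is therefore

$$O\big(\Lambda\cdot\tau^{-6}\cdot\tau^3\cdot\tau^{-4}\Lambda^{-3/2}\big)=O(\tau^{-7}\Lambda^{-1/2})=O(\tau).\qquad\square$$

Now suppose that a sheet of a density $u$ is not additive. By analyticity, one of the identities of Lemma 14 fails on a dense open subset of the sheet. Choose a point of that subset which lies in the open cube and on no different sheet. Freeze the variables on which the sheet does not depend. On a small cube $Q$ around the point, we have $u\asymp F^{2q}$, where $F=z-g(x)$ and $q\ge1$.

**Lemma 16** *If $Q$ is small enough, then for every measurable product set $E\subset Q$, the image under $F$ of Lebesgue measure on $E$ has a density with $|\rho_E(t)-\rho_E(t')|\lesssim|t-t'|^{1/32}$.*

**Proof** For $N\ge3$, take $\Phi=F$, $X=(x_i,x_j)$ and $Y=(x_l,z)$, with the indices of the failing identity. Then

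$$\mathcal J=g_ig_jg_l(\kappa_{jl}-\kappa_{il})\ne0.$$

Apply Lemma 15 and integrate over the remaining variables.

For $N=2$, the statement is close to the smoothing inequality of Christ (2020). We derive it by the doubling used in incidence geometry (Raz et al., 2016). Write $E=E_1\times E_2\times E_3$, and let $\nu$ be the density of the image of Lebesgue measure on $E_1\times E_2$ under $g$. It is bounded and compactly supported. Its autocorrelation is the density $\rho$ associated with

$$\Phi=g(x_1,x_2)-g(\bar x_1,\bar x_2),\qquad X=(x_1,\bar x_1)\in E_1^2,\quad Y=(x_2,\bar x_2)\in E_2^2.$$

With bars denoting values at $(\bar x_1,\bar x_2)$, expansion of the determinant gives

$$\mathcal J=-\Phi\,g_{12}\bar g_{12}+g_1g_2\bar g_1\bar g_2(\bar\kappa_{12}-\kappa_{12}).$$

At the doubled base point, $\nabla\Phi$ and $\nabla\mathcal J$ are independent because $d\kappa_{12}\wedge dg\ne0$. Lemma 15 yields

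$$\|\nu-\nu(\cdot+t)\|_2^2=2\big(\rho(0)-\rho(t)\big)\lesssim|t|^{1/16}.$$

Since $\rho_E(t)=\int_{E_3}\nu(z-t)\,dz$, the Cauchy–Schwarz inequality finishes the proof. □

We conclude with a covering argument, in the manner of the rectangle bounds for nonnegative rank (Yannakakis, 1991). Let $d=N+1$, and suppose that $u$ is within $\eta$ on $Q$ of a sum of $H$ continuous nonnegative products $W_i$. Normalize the factors of each product to have equal suprema, which are then $O(1)$.

Set $s=C(H\eta)^{1/(2q)}$, with $C$ so large that $u\ge2^{d+2}H\eta$ wherever $F\ge s$. If $s$ exceeds a small fixed constant, then $H\gtrsim1/\eta$ and we are done. Otherwise the layer $S=Q\cap\{s\le F\le2s\}$ has volume $\gtrsim s$.

At each point of $S$, some $W_i$ is at least $2^{d+1}\eta$. Each of its factors then lies in one of $O(\ln(1/\eta))$ dyadic ranges. Hence $S$ is covered by $O(H\ln^d(1/\eta))$ product sets, on each of which some $W_i$ is at least $2\eta$.

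On such a set $E$ we have $u\ge\eta$, so $\rho_E$ vanishes near zero. By Lemma 16, $E\cap S$ has volume $O(s^{1+1/32})$. Comparing volumes gives

$$1\lesssim H\ln^d(1/\eta)\,(H\eta)^{1/(64q)}.$$

Thus $H$ is at least a fixed power of $1/\eta$. By Lemma 9(b), the target is slow. □

### B.4 Proof of Theorem 8

Four derivatives play the same role here as in the sum-of-squares decomposition of Fefferman and Phong (1978), although we do not use their theorem.

**Lemma 17** *There is $\eta>0$, depending only on $d$, with the following property. Let $P$ be a polynomial of degree at most three, with coefficients $O(1)$, that is positive on the closed ball of radius two. Then $r(P,\varepsilon)\lesssim L$ on $E=[-\eta/2,\eta/2]^d$.*

**Proof** Take $\eta\le(2d)^{-1/2}$, and let $a$ minimize $P$ on $E$. Split $P$ into homogeneous parts,

$$P(a+z)=\mu+\ell(z)+q(z)+R(z),$$

and put $Q=q+2\mu|z|^2$. Positivity at $a\pm z$ gives $|\ell+R|\le\mu+q$ for $|z|\le1$. On the unit sphere, this shows that $Q\ge\mu>0$ and $|\ell+R|\le Q$. Applied at $z/2$, it also gives $|\ell+R/4|\le3Q/2$. By homogeneity,

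$$|R(z)|\le4|z|\,Q(z)\qquad\text{for all }z.$$

In suitable orthonormal coordinates, $Q=\sum\sigma_i^2y_i^2$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Fix $i\le j\le k$. On the box $|y_l|\le\min(1,\sigma_j/\sigma_l)$, $1\le l\le d$, we have $|R|\le C_d\sigma_j^2$. So the coefficient of $y_iy_jy_k$ in $R$ is at most $C_d'\sigma_i\sigma_j$ in absolute value. Factor $y_k$ out of each such monomial and return to the coordinates $z$. This gives $R=\sum_jz_jR_j$, where the $R_j$ are quadratic forms with $|R_j|\le C_d''Q$.

Now require also that $\eta\le1/(dC''_d)$. We have the identity

$$P(a+z)=\sum_j\mu\Big(\frac1d-2z_j^2\Big)+\sum_j\partial_jP(a)\,z_j+\sum_{j,\pm}\frac{1\pm z_j/\eta}{2}\Big(\frac Qd\pm\eta R_j\Big).$$

Let $a+z\in E$, so that $|z_j|\le\eta$. The terms of the first sum are nonnegative functions of one variable. So are those of the second, because $a$ minimizes $P$ on a box. Each form $Q/d\pm\eta R_j$ is positive semidefinite, and hence is a sum of at most $d$ squares of bounded linear forms. Lemma 13 applies to these squares. □

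Let $u$ be a density in $d\le n$ variables. The substitution $x_j=\sin^2\theta_j$ gives a nonnegative function $v$ on $\mathbb R^d$ with four bounded derivatives. Let $\rho=\varepsilon^{1/4}$, and cover $[0,\pi/2]^d$ by a grid of $O(\varepsilon^{-d/4})$ cubes of side $\eta\rho$.

For a cube with center $\theta$, take the cubic Taylor polynomial of $z\mapsto v(\theta+\rho z)$ and add a large constant multiple of $\rho^4$. The result is positive on the ball of radius two, and it is within $O(\varepsilon)$ of $v(\theta+\rho z)$ there. Applying Lemma 17 on each cube gives $r(u,O(\varepsilon))\lesssim\varepsilon^{-d/4}L$. Lemma 9(a) completes the proof. □
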